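# Exact Symmetry Breaking in Multi-Agent Communication without a Global Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks with random noise or unique IDs can distribute any prescribed multiset of actions among identical agents, provided that their layers read the state of the whole team. We ask which multisets remain reachable when agents only exchange a limited number of messages with their neighbours. On every graph, we prove that a noisy protocol which hits its target with probability $1/2+\epsilon$ can be converted, at polylogarithmic cost, into a protocol with IDs which never misses. This holds although success cannot be checked locally. For identical agents the threshold drops to $1/e$, and both constants are optimal. We then show that, for identical agents and actions used in constant proportions, the reachable targets are those satisfying a divisibility condition. For instance, dividing a Cayley graph into a prime number $p$ of equal teams takes as many rounds, up to polylogarithmic factors, as the least diameter of a subgroup of order $p$. Finally, we bound the success probability on unreachable targets. On cycles this gives an $\Omega(n/g^2)$ randomized lower bound for imbalance $g$, which confirms a conjecture of Nir and Peleg up to logarithmic factors.

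## 1 Introduction

Cooperating agents often have to divide a job among themselves, so that a given number of them take each role. When they share a policy and observe the same thing, this requires breaking symmetry. Morris, Barrett and Pretorius [12] studied the problem for *graph decision networks* (GDNs), a class which includes many communication architectures in multi-agent reinforcement learning (MARL). They proved that random node initialization (RNI) [1, 20] and unique IDs [2] each allow identical agents to target any multiset of actions.

Their construction appends one layer per agent, and each of these layers uses a *global readout* of all agents. A team with limited communication range has no such operation, and their experiments use four rounds of messages. Their theorems therefore leave three questions open for local communication. Which targets can be reached? Is either augmentation stronger than the other? How much performance is lost on a target that is out of reach?

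These questions are difficult because no agent can check a global count. The polylogarithmic derandomization of distributed algorithms [5, 19] assumes locally checkable solutions, and it fails for approximate counts. Nir and Peleg [16] recently proved that exact balance needs diameter time on cycles and on a family of graphs built over cycles. Their lower bounds are deterministic, and they leave the randomized case as a conjecture, even for the cycle.

In this paper, we address all three questions. We show that exact counts can be derandomized on every graph, so that noise and IDs are equally powerful up to polylogarithmic factors once a single ID is unused. For identical agents, we identify an integer, the *quantum* of the graph, whose multiples are the reachable counts. We relate it to the symmetries of small sets of agents. We then prove that the success probability decays with the distance from the target to these multiples. On tori, for example, protocols of polylogarithmic depth split the team in half hardly more often than agents tossing coins in silence.

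## 2 Background

**Communication Graphs.** The agents are the $n\ge2$ nodes of an undirected graph $G=(V,E)$. Nodes, and the two directions of each edge, may carry attributes from a finite set, and isomorphisms must preserve them. We write $B_r(U)$ for the nodes within distance $r$ of $U$. All distances and diameters are measured in $G$. The agents are *identical* if $G$ is connected and its automorphism group has a single orbit. The notation $\tilde O$ hides a fixed power of $\log n$.

**Graph Decision Networks.** A GDN applies a message-passing network with shared weights to $G$, and reads each agent's action from its final state. We consider GDNs without global readout, acting for one time step. As in [12], the network may depend on $n$ and on the task, and its width is unrestricted.

**Noise and Identifiers.** With RNI, the agents receive independent, identically distributed values $\xi_v$. These also supply any randomness used to sample actions. With IDs, the agents receive distinct labels $x_v\in[n^3]=\{1,\dots,n^3\}$, and a protocol must work for every such assignment.

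## 3 Expressivity of Local Communication

### 3.1 Rules and Targets

A *rule of radius* $L\ge1$ gives each agent $v$ an output $f_v$ determined by the isomorphism type of the labelled ball $B_L(v)$, rooted at $v$. It is a *noise rule* or an *ID rule* according to the labels used. Noise rules are assumed measurable.

An $L$-layer GDN is a rule of radius $L$. Conversely, a GDN with $L+O(1)$ layers computes any ID rule of radius $L$ by collecting the ball [10]. Only finitely many states occur, so one-hot messages, sum aggregation and ReLU networks suffice. Rounding uniform noise produces distinct IDs, so a GDN with RNI can imitate an ID rule with probability at least $1-1/n$. We may therefore work with rules throughout.

For outputs in a finite subset of $\mathbb Z^m$, the *total* of a rule is
$$S=\sum_{v\in V}f_v .$$
A *task* $\mathcal T$ is a set of pairs $(G,k)$, where $G$ has $n$ agents and $k\in\mathbb Z^m$, with at most one $k$ for each isomorphism type. A rule *hits* $(G,k)$ if $S=k$ on $G$.

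When the outputs are one-hot encodings of actions, $S$ is the multiset of actions. If agents can recognize their orbits within the given radius, one coordinate per orbit and action gives the orbit-wise targets of [12]. Further coordinates can record a sum of local integer rewards, or the number of violated local constraints.

### 3.2 Noise versus Unique Identifiers

Our first result says that agents who hit a target often enough can choose their noise so as to hit it always.

**Theorem 1.** *Suppose a noise rule of radius $L$ hits every pair in $\mathcal T$ with probability at least $1/2+\epsilon$. Then an ID rule of radius $\tilde O(L/\epsilon^2)$ computes noise values $\xi^*$ with $S(\xi^*)=k$, for every $(G,k)\in\mathcal T$ and every ID assignment. If the agents in each graph of $\mathcal T$ are identical, then $1/2$ can be replaced by $1/e$.*

All theorems are proved in Appendix B. The idea here is that a total which often takes one value is rarely affected by local changes. The agents can therefore freeze the noise on a set of walls without greatly disturbing the total. The walls cut the graph into independent rooms of small diameter, and each room selects its most likely contribution. The two thresholds are what is needed for these contributions to add up to $k$.

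If the IDs are exactly $1,\dots,n$, then any multiset can be hit without communication, since each ID can be assigned an action in advance. This advantage disappears when one more label is possible. Nir and Peleg [16] found this threshold for cycles, and it holds on every graph.

**Theorem 2.** *Suppose a rule of radius $R$ hits every pair in $\mathcal T$ under every injective labelling $V\to[n+1]$. Then so does an ID rule of radius $\tilde O(R)$ with the same output set, under every injective labelling $V\to[n^3]$.*

Thus, for every task, the following four requirements need the same depth up to polylogarithmic factors:

1. success with probability $0.51$ using RNI;
2. success with probability $1-1/n$ using RNI;
3. certain success using IDs from $[n^3]$;
4. certain success using IDs from $[n+1]$.

### 3.3 Reachable Targets

Consider ID rules of radius $R$ whose outputs are arbitrary integers, and whose total on $G$ is the same for all ID assignments. These are counting identities. For example, if each agent outputs its number of neighbours with larger ID, the total is always $|E|$.

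The totals of such rules form a subgroup of $\mathbb Z$ containing $n$. We call its positive generator $q_R=q_R(G)$ the *quantum* of $G$ at radius $R$. It divides $n$, and it is determined by a finite system of linear equations over $\mathbb Z$. Its definition involves no probabilities and no restriction to valid actions, yet it decides which targets are reachable.

**Theorem 3.** *Let the agents of $G$ be identical, and let $k=(k_1,\dots,k_m)$ be action counts summing to $n$.*

*(a) If a noise rule of radius $L$ hits $k$ with probability at least $1/e+\epsilon$, then $q_R$ divides every $k_a$, for some $R=\tilde O(L/\epsilon^2)$.*

*(b) If $q_R$ divides every $k_a$, and every $k_a\ge\alpha n>0$, then an ID rule of radius $\tilde O(R+\alpha^{-3})$ assigns one action to each agent and always hits $k$.*

For fixed $\alpha$, the depth needed is therefore the least $R$ such that $q_R$ divides all the counts, up to polylogarithmic factors. The next theorem, which holds for any graph, shows that symmetry forces a large quantum unless some small set of agents is itself symmetric.

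**Theorem 4.** *Let $\Gamma$ be a group of automorphisms of $G$. Suppose no non-identity element of $\Gamma$ maps a nonempty set of diameter at most $2R$ onto itself. Then $|\Gamma|$ divides $q_R$.*

### 3.4 Performance on Unreachable Targets

Theorem 3 limits the success probability on an unreachable target to about $1/e$. Far from the multiples of the quantum, it is much smaller. Let $b_R=|B_R(v)|$, and let $t_R$ be the distance from the integer $k$ to $q_R\mathbb Z$.

**Theorem 5.** *Let the agents of $G$ be identical, and let $S$ count those taking a given action under a noise rule of radius $L$. The following hold whenever the denominator is positive.*

*(a) For some $R=\tilde O(L)$, we have $\Pr(S=k)=O\big(\sqrt{b_R\log n/t_R}\big)$.*

*(b) If $G$ has degree $\Delta$, then for some $R=O_{\Delta,L}(\log^*n)$, we have $\Pr(S=k)=O_{\Delta,L}\big(\sqrt{b_R/t_R}\big)$.*

*(c) On the plain or oriented cycle, $\Pr(S=k)=O\big(\sqrt{L/\min(k,n-k)}\big)$.*

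## 4 Applications

**Equal Teams.** Let $G$ be a Cayley graph of a group $\Gamma$ of order $n$, where the edge from $g$ to $gs$ carries the generator $s$. For a prime $p$ dividing $n$, let $\tau_p$ be the least diameter of a subgroup of order $p$.

**Corollary 6.** *The least radius of an ID rule that divides $G$ into $p$ equal teams lies between $\tau_p/2$ and $\tau_p$. A noise rule that does so with probability at least $1/e+\epsilon$ has radius at least $\Omega(\epsilon^2\tau_p/\log^{O(1)}n)$.*

*Proof.* Let $H$ attain $\tau_p$. Agent $g$ finds its coset $gH$ by following edge labels, and joins the team given by the rank of its ID in that coset.

Now let $2R<\tau_p$, and let a Sylow $p$-subgroup $\Gamma_p$ act by left multiplication. If a non-identity element preserved a set of diameter at most $2R$, so would some power $h$ of order $p$. For $g$ in that set, $g^{-1}\langle h\rangle g$ would have diameter at most $2R$, which is impossible. By Theorem 4, $|\Gamma_p|$ divides $q_R$, so $q_R$ does not divide $n/p$. This gives the lower bound for IDs, and Theorem 3(a) gives the one for noise. ∎

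Table 1 shows that graphs of similar size and diameter can behave very differently.

*Table 1: Cost of splitting an even number of agents in half*

| Communication graph | Generators | Diameter | $\tau_2$ |
|---|---|---|---|
| Cycle | $\pm1$ | $n/2$ | $n/2$ |
| Cycle with antipodal links | $\pm1,\ n/2$ | $\Theta(n)$ | $1$ |
| Square torus | $\pm e_1,\ \pm e_2$ | $\sqrt n$ | $\sqrt n/2$ |
| Honeycomb torus | three involutions | $\Theta(\sqrt n)$ | $1$ |

**Comparison with Silent Agents.** Every nontrivial subgroup of the torus $\mathbb Z_\ell^d$ has diameter at least $\ell/3$, so $q_R=n$ when $R<\ell/6$. For fixed $d$ and polylogarithmic depth, Theorem 5(a) bounds the probability of an even split by $\tilde O(n^{-1/2})$. Independent fair coins already achieve $\Theta(n^{-1/2})$.

A small diameter need not help. The Cayley graphs of Margulis [11] have girth $\Omega(\log n)$. A subgroup of diameter less than a third of the girth lifts to a finite subgroup of a free group, and so is trivial. By Theorems 4 and 5(b), any fixed depth gives an even split with probability at most $n^{-1/2+o(1)}$.

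**Approximate Balance.** Nir and Peleg [16] give a randomized algorithm that 3-colours the cycle with class sizes $n/3\pm g$ in $\tilde O(n/g^2+1)$ rounds, and conjecture that their bound is optimal.

**Corollary 7.** *Let $0\le g\le n/6$. If a noise rule of radius $L$ on the cycle produces a class of size $n/3\pm g$ with probability at least $1/2$, then $L=\Omega(n/(g+1)^2)$.*

*Proof.* Some size $k\in[n/6,n/2]$ has probability at least $1/(4g+2)$. Apply Theorem 5(c). ∎

The bound also covers randomized algorithms that use IDs from $[n^3]$ and succeed with high probability, since the IDs can be drawn as part of the noise.

**Sharpness of Theorem 1.** On the cycle, let each agent volunteer with probability $1/n$. Exactly one does so with probability greater than $1/e$. By Theorem 4, an ID rule needs radius $\Omega(n)$ to select exactly one agent.

Next mark two antipodal agents of an even cycle, and let each volunteer with probability $1/2$. This succeeds with probability $1/2$. Theorem 4, applied to the half-turn, again gives the bound $\Omega(n)$. Hence neither threshold can be lowered.

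Exactness is also necessary. The first protocol selects *one or two* agents with probability tending to $3/(2e)>1/2$. No ID rule of radius $R$ with $3(2R+1)\le n$ always does so, since balls around selected agents from three disjoint ID assignments fit into one cycle.

## 5 Conclusion

Without a global readout, symmetry breaking is subject to an arithmetic restriction. Noise and IDs reach the same exact targets up to polylogarithmic factors in depth, unless the IDs already enumerate the team. For identical agents and actions used in constant proportions, those targets are the multiples of the quantum. A single extra link per agent can change the quantum and reduce the required depth from linear to constant.

Our results concern expressivity, and say nothing about width or training. The polylogarithmic factor makes Theorem 1 uninformative on graphs of very small diameter, although Theorems 4 and 5(b) still apply there. Reducing this factor, and finding a closed form for $q_R$ in general, remain open.

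## References

[1] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[2] G. Dasoulas, L. Dos Santos, K. Scaman, A. Virmaux. Coloring graph neural networks for node disambiguation. IJCAI, 2020.

[3] L. Feuilloley, P. Fraigniaud. Randomized local network computing: derandomization beyond locally checkable labelings. *ACM Trans. Parallel Comput.*, 2021.

[4] J. Fox, M. Kwan, L. Sauermann. Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.*, 2021.

[5] M. Ghaffari, D. G. Harris, F. Kuhn. On derandomizing local distributed algorithms. FOCS, 2018.

[6] D. M. Kane, A. Ostuni, K. Wu. Locality bounds for sampling Hamming slices. STOC, 2024.

[7] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 1960.

[8] E. Lieb, T. Schultz, D. Mattis. Two soluble models of an antiferromagnetic chain. *Ann. Phys.*, 1961.

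[9] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[10] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[11] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 1982.

[12] M. Morris, T. D. Barrett, A. Pretorius. Universally expressive communication in multi-agent reinforcement learning. NeurIPS, 2022.

[13] M. Morris, B. Cuenca Grau, I. Horrocks. Orbit-equivariant graph neural networks. ICLR, 2024.

[14] M. Naor, L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.

[15] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

[16] A. Nir, D. Peleg. Distributed near-equitable coloring in the LOCAL model. arXiv:2609.26190, 2026.

[17] R. Patil, J. Malegaonkar, H. I. Christensen. Randomness is sometimes necessary for coordination. arXiv:2605.06825, 2026.

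[18] B. A. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.*, 1961.

[19] V. Rozhoň, M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC, 2020. arXiv:1907.10937.

[20] R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.

## Appendix A: Full Background

### A.1 Related Work

Orbit-equivariant networks [13] develop the orbit-wise targets of [12], and Patil et al. [17] break symmetry by broadcasting random ranks to the whole team. Nerem et al. [15] prove limits on the expected output of random-feature networks across graph sizes. Our subject is the joint output of a single run under local communication.

The closest work is that of Nir and Peleg [16]. They prove that a deterministic rule on a cycle, with radius at most $n/40-1$, can only guarantee the counts $0$ and $n$. Theorem 4 extends this rigidity to arbitrary group actions by a different argument. Our proof of Theorem 2 shares their device of changing one ID at a time, and our proof of Theorem 5(c) is a probabilistic version of their additivity argument. The conclusion that symmetry and locality force an integer density resembles the Lieb–Schultz–Mattis theorem [8].

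Constant-time derandomization is known for locally checkable tasks [14], including those with a randomized checker [3]. The polylogarithmic version [5, 19] fixes random bits by conditional expectations along a network decomposition. Lemma 2 uses that method, with local changes of the total in place of failure flags. Conditioning to expose an independent sum is also used in sampling lower bounds [6], and bounds of $1/e$ related to Lemma 4 appear in [4].

### A.2 Results Used

**Network Decompositions.** An *$s$-separated decomposition* partitions $V$ into parts of diameter at most $D$, coloured with $\chi$ colours, so that distinct parts of one colour are more than $s$ apart. It has *cost* $T$ if an ID rule of radius $T$ tells each agent its part and colour.

Applying [19, Theorem 2.3] to the $s$-th power of $G$ gives, on all $n$-node graphs,
$$\chi=O(\log n),\qquad D=O(s\log^3n),\qquad T=O(s\log^7n).$$
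We use this decomposition unless stated otherwise. For maximum degree $\Delta$, Linial's colouring [9] gives singleton parts with $\chi=O_{\Delta,s}(1)$ and $T=O_{\Delta,s}(\log^*n)$.

**Kolmogorov–Rogozin Inequality** [18]. There is an absolute constant $c_1$ with the following property. If $Y_j$ are independent, finitely supported real random variables with largest point probabilities $Q_j$, then
$$\max_k\Pr\Big(\sum_jY_j=k\Big)\le c_1\Big(\sum_j(1-Q_j)\Big)^{-1/2}.$$
This also holds in $\mathbb Z^m$, which embeds additively in $\mathbb R$.

## Appendix B: Proofs

### B.1 Preliminary Lemmas

Fix a noise rule of radius $L$, and write $P=\Pr(S=k)>0$. The *influence* $I(U)$ of a set $U$ is the probability that resampling the noise on $U$ changes $S$. The change depends only on $B_{2L}(U)$, so $I(U)$ can be computed from that part of the graph.

**Lemma 1.** *There is an absolute constant $c_0\ge1$ such that any sets $U_1,U_2,\dots$ which are pairwise more than $4L$ apart satisfy $\sum_jI(U_j)\le c_0/P^2$.*

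*Proof.* Condition on the noise outside $\bigcup_jU_j$. Then $S$ is a constant plus the independent variables $Y_j=\sum_{v\in B_L(U_j)}f_v$. Let $w_j$ be the conditional probability that two independent copies of $Y_j$ differ. Then $w_j\le1-Q_j^2\le2(1-Q_j)$.

The $w_j\in[0,1]$ depend on the disjoint sets $B_{2L}(U_j)$, so they are independent. Their sum has mean $\mu=\sum_jI(U_j)$ and variance at most $\mu$. It is therefore at most $\mu/2$ with probability at most $4/\mu$. The Kolmogorov–Rogozin inequality gives $P\le4/\mu+2c_1/\sqrt\mu$. Hence either $\mu\le1$ or $\mu\le(4+2c_1)^2/P^2$. ∎

Now take a $4L$-separated decomposition with parameters $\chi,D,T$, and call its parts *blocks*. Applying Lemma 1 to each colour gives
$$\sum_UI(U)\le c_0\chi/P^2. \tag{1}$$

Let $W$ be a union of blocks, and let $\zeta,\eta$ be noise vectors. Let $\omega^i$ equal $\zeta$ on the blocks of $W$ with colour at most $i$, and equal $\eta$ elsewhere. For a block $U\subseteq W$ of colour $i$, define
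$$X_U=\sum_{v\in B_L(U)}\big(f_v(\omega^{i-1})-f_v(\omega^i)\big),\qquad e_U(\zeta)=\Pr_\eta(X_U\ne0).$$
The sets $B_L(U)$ of one colour are disjoint, so telescoping gives
$$S(\eta)-S(\zeta_W,\eta_{V\setminus W})=\sum_{U\subseteq W}X_U. \tag{2}$$
Each $X_U$ depends only on data in $B_{2L}(U)$, where $\omega^{i-1}$ and $\omega^i$ differ only on $U$. For independent random $\zeta$, it follows that $\mathbb E\,e_U(\zeta)=I(U)$.

**Lemma 2.** *Suppose each agent knows whether it lies in $W$. Let $\chi',D',T'$ be the parameters of a $(D+4L)$-separated decomposition. For some $R_0=O(T+T'+\chi'(D'+D+L))$ with $R_0\ge D+4L$, the agents can compute their blocks, colours and a vector $\zeta$ within radius $R_0$, such that*
$$\sum_{U\subseteq W}e_U(\zeta)\le\sum_{U\subseteq W}I(U),$$
*and, for all $v$ and $r$,*
$$\sum_{U\subseteq W\cap B_r(v)}e_U(\zeta)\le\sum_{U\subseteq B_{r+R_0}(v)}I(U).$$

*Proof.* Call the parts of the second decomposition *cells*. We fix $\zeta$ on the cells, one colour at a time. The *weight* of a block $U\subseteq W$ is the expectation of $e_U$ given the values fixed so far. It starts at $I(U)$ and ends at $e_U(\zeta)$.

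The *group* of a cell $Q$ consists of the blocks $U\subseteq W$ for which $B_{2L}(U)$ meets $Q$. Only their weights depend on $\zeta_Q$. Since $B_{2L}(U)$ has diameter at most $D+4L$, cells of one colour have disjoint groups. By averaging, each such cell can choose $\zeta_Q$ so that the total weight of its group does not increase. These choices do not interfere, and each needs radius $O(D'+D+L)$. This proves the first inequality.

A group with a member inside $B_r(v)$ lies inside $B_{r+D'+D+4L}(v)$. So the weight inside the smaller ball after a step is at most the weight inside the larger ball before it. Iterating over the $\chi'$ steps proves the second inequality. ∎

**Lemma 3.** *Let $Y_j\in\mathbb Z^m$ be finitely many independent variables with $\Pr(\sum_jY_j=k)>1/2$. Then each $Y_j$ has a unique most likely value $y_j$, and $\sum_jy_j=k$.*

*Proof.* Conditioning on the other variables shows that $Y_j$ takes some value $y_j$ with probability above $1/2$. Now work in one coordinate. If an integer variable $Y$ equals $y$ with probability above $1/2$, then $e^{-i\theta y}\,\mathbb Ee^{i\theta Y}$ has positive real part. So the closed curve $\theta\mapsto\mathbb Ee^{i\theta Y}$, for $0\le\theta\le2\pi$, has winding number $y$ about zero. Characteristic functions of independent variables multiply, so their winding numbers add. ∎

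A *compound Poisson* variable is the sum of a Poisson number of independent, identically distributed nonzero integer jumps. The jumps may have either sign.

**Lemma 4.** *If $Z$ is compound Poisson and $j\ne0$, then $\Pr(Z=j)\le1/e$.*

*Proof.* Let $\lambda_y$ be the rate of jumps of size $y$, and let $\lambda=\sum_y\lambda_y$. If $\lambda\ge3/2$, Fourier inversion and Jensen's inequality give
$$\Pr(Z=j)\le\int_0^{2\pi}e^{-\sum_y\lambda_y(1-\cos y\theta)}\frac{d\theta}{2\pi}\le\int_0^{2\pi}e^{-\frac32(1-\cos\theta)}\frac{d\theta}{2\pi}=e^{-3/2}\sum_{i\ge0}\frac{(9/16)^i}{(i!)^2}.$$
The last sum is less than $1.647<\sqrt e$, as required.

Let $\lambda<3/2$, and put $a=\lambda_j$ and $\beta=\lambda-a$. The number $N$ of jumps equal to $j$ is Poisson with mean $a$. If $a\ge1$, every value of $N$ has probability at most $1/e$, and conditioning on the other jumps finishes the proof.

Let $a<1$. Write $H_r$ for the sum of $r$ independent jumps of the other sizes, and $u_r=\Pr(jN+H_r=j)$. The point probabilities of $N$ are decreasing, $H_1\notin\{0,j\}$, and $H_r\ne H_{r+1}$. Therefore
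$$u_0=ae^{-a},\qquad u_1\le\tfrac{a^2}2e^{-a},\qquad u_r\le e^{-a},\qquad u_r+u_{r+1}\le(1+a)e^{-a}.$$
We have $\Pr(Z=j)=\sum_re^{-\beta}\beta^ru_r/r!$, and the Poisson weights decrease for $r\ge2$. Pairing each even $r\ge2$ with $r+1$ gives
$$e^\lambda\Pr(Z=j)\le a+\tfrac{\beta a^2}2+(\cosh\beta-1)+a(\sinh\beta-\beta).$$
For $\beta\le3/2$, we have $\cosh\beta-1\le0.61\beta^2$ and $\sinh\beta-\beta\le0.2\beta^3$. Since $\beta\le3/2-a$, the right side is at most
$$a+\beta\Big(0.915+a\big[\tfrac a2-0.61+0.2(\tfrac32-a)^2\big]\Big).$$
The square bracket is convex in $a$, and negative at $0$ and $1$. Hence $\Pr(Z=j)\le\lambda e^{-\lambda}\le1/e$. ∎

### B.2 Theorem 1

*Proof.* In both cases $P\ge1/e$, so by (1) the blocks have total influence at most $\lambda=9c_0\chi$. Let $\delta=c\epsilon$ for a small absolute constant $c$. The construction has three steps.

*Step 1: build walls.* Put $h=D+2L$ and $K=\lceil\chi\lambda/\delta\rceil$. Compute a $(2Kh+D)$-separated decomposition, which also has at most $\chi$ colours. For each of its parts $Q$ and each $1\le j\le K$, let *layer* $j$ consist of the blocks $U$ with
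$$(j-1)h<d(U,Q)\le jh .$$
Each $Q$ selects its layer of least total influence. Let $W$ be the union of the selected blocks. The layers of all parts of one colour are disjoint, so
$$\sum_{U\subseteq W}I(U)\le\chi\lambda/K\le\delta .$$

Link two agents outside $W$ if they are within distance $2L$, and call the components *rooms*. Follow a chain of links from an agent in a part $Q$. The distance from the current block to $Q$ starts at zero and increases by at most $h$ per link. It cannot enter the interval selected by $Q$, so it cannot pass that interval. The room therefore lies in $B_{Kh}(Q)$. Thus all rooms have diameter at most some $R_1=\tilde O(L/\epsilon)$, where $R_1\ge L$.

*Step 2: freeze the walls.* Choose $\zeta$ by Lemma 2, and let $S'(\eta)=S(\zeta_W,\eta_{V\setminus W})$. By (2),
$$\Pr\big(S(\eta)\ne S'(\eta)\big)\le\delta. \tag{3}$$
No ball of radius $L$ meets two rooms. So $S'=s_0+\sum_CY_C$, where $s_0$ is constant and $Y_C$, the sum of the outputs over $B_L(C)$, depends only on the noise in room $C$. The $Y_C$ are independent.

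*Step 3: settle the rooms.* Each room chooses noise values that realize a most likely value $y_C$ of $Y_C$. Together with $\zeta_W$, these form $\xi^*$. All three steps have radius $\tilde O(L/\epsilon)$, and
$$S(\xi^*)=s_0+\sum_Cy_C .$$
If $P\ge1/2+\epsilon$, then $\Pr(S'=k)>1/2$ by (3), and Lemma 3 gives $S(\xi^*)=k$.

*Identical agents.* Let $P\ge1/e+\epsilon$, and put $R_2=7R_1\lceil1/\delta\rceil=\tilde O(L/\epsilon^2)$. Knowing $n$, every agent can decide within radius $R_2$ whether the diameter is at most $R_2$. If it is, all agents see the whole graph, look up $k$, and use their IDs to agree on a suitable $\xi^*$.

Otherwise they run the three steps. There are at least $1/\delta$ agents pairwise at least $7R_1$ apart. Automorphisms carry any room $C$ to a copy at each of them, and these copies are more than $4L$ apart. Lemma 1 gives $I(C)\le9c_0\delta$.

Let $s_C=\Pr(Y_C\ne y_C)$. This is at most the probability that two independent copies of $Y_C$ differ. By (3), that probability is at most $I(C)+2\delta=O(\delta)$. Also $\Pr(S'=k)\ge1/e$, so the Kolmogorov–Rogozin inequality gives $\sum_Cs_C=O(1)$.

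The variable $Y_C-y_C$ consists of a Bernoulli$(s_C)$ number of nonzero jumps. Replacing this number by a Poisson$(s_C)$ number changes the law by at most $s_C^2$ in total variation [7]. So each coordinate of $S'-S(\xi^*)$ is within $\sum_Cs_C^2=O(\delta)$ of a compound Poisson variable. If $S(\xi^*)$ differed from $k$ in some coordinate, Lemma 4 would give
$$1/e+\epsilon-\delta\le\Pr(S'=k)\le1/e+O(\delta).$$
This is false when $c$ is small. ∎

### B.3 Theorem 2

*Proof.* Call a labelling $V\to[n+1]$ *proper* if agents within distance $4R$ have different labels. The rule is defined on such labellings, since they are injective on its balls.

Take two proper labellings that differ only at $v$. The difference between their totals depends only on $B=B_{2R}(v)$. Both are injective on $B$, and together they use $|B|+1$ labels there. The other $n-|B|$ labels extend both restrictions to injective labellings of $V$ that differ only at $v$. These both have total $k$, so the difference is zero.

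Any proper labelling can be turned into any other proper labelling $y$ by such changes. Treat the agents $v$ in turn. First relabel each other agent within distance $4R$ that currently has label $y_v$. This is possible because each agent has at least two admissible labels. Then give $v$ the label $y_v$. Agents treated earlier are not disturbed, because $y$ is proper.

Hence every proper labelling has total $k$. Given IDs from $[n^3]$, the agents compute a $4R$-separated decomposition and construct a proper labelling greedily, one colour at a time. They then apply the rule. The radius is $\tilde O(R)$. ∎

### B.4 Theorem 3

*Proof.* For (a), apply Theorem 1. Each coordinate of $f_v(\xi^*)$ is an integer-valued ID rule with constant total $k_a$.

For (b), let $r=\lceil6\alpha^{-3}\ln n\rceil$. If the diameter is at most $r$, the agents solve the task directly. Otherwise $n\ge7$, and by Theorem 1 it suffices to give a noise rule of radius $\tilde O(R+r)$ that succeeds with probability $2/3$.

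By assumption there is an ID rule $c_v\in\mathbb Z^m$ of radius $R$ with total $k$. By redefining its last coordinate, we may assume that the coordinates of each $c_v$ sum to $1$. Let $\rho=k/n$. The agents draw labels $x_v$ from the lower half of $[n^3]$. These are distinct with probability at least $1-1/n$, and we condition on such an $x$.

*Step 1: express $c-\rho$ as a flow.* Let $y$ be a uniformly random injective labelling by the upper half of $[n^3]$. Since the agents are identical, $\mathbb Ec_v(y)=\rho$. Change $x$ into $y$ one agent at a time, in increasing order of $x$. All intermediate labellings are injective. Let $F(u,v)$ be the expected decrease of $c_v$ when $u$ is changed. Then
$$\sum_uF(u,v)=c_v(x)-\rho,\qquad\sum_vF(u,v)=0 .$$
Moreover, $F(u,v)$ vanishes unless $u\in B_R(v)$, and it is determined by $x$ on that ball.

Send $F(u,v)$ from $u$ to $v$ along a shortest path, breaking ties by labels. This gives an antisymmetric edge flow $J$ with values in $\mathbb R^m$, computable within radius $O(R)$. Its coordinates sum to zero, and its net inflow at $v$ is $c_v(x)-\rho$.

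*Step 2: centre the flow.* Orient the edges by label. Independently for each edge $e$ and each $a<m$, choose $J'_a(e)\in J_a(e)+\mathbb Z$ with mean zero, supported in an interval of length $1$. Put $J'_m=-\sum_{a<m}J'_a$. Then $J'-J$ is integral.

Let $c'_v$ be $\rho$ plus the net inflow of $J'$ at $v$. It is an integer vector whose coordinates sum to $1$, and $\sum_vc'_v=k$.

*Step 3: distribute the actions.* Compute a maximal set of centres pairwise more than $2r$ apart, greedily along a $2r$-separated decomposition. Each agent joins a nearest centre. Every resulting cluster $Q$ has diameter at most $4r$ and contains a ball of radius $r$.

Let $\Delta$ be the degree. The closed neighbourhoods of every third node on a shortest path from the centre are disjoint, so $|Q|\ge\Delta r/3$. Each coordinate of $\sum_{v\in Q}c'_v-\rho|Q|$ is a sum of at most $m\Delta|Q|$ independent centred variables, each with range at most $1$. As $m\le1/\alpha$, Hoeffding's inequality gives
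$$\Pr\Big(\sum_{v\in Q}c'_{v,a}<0\Big)\le\exp\Big(-\frac{2\alpha^2|Q|}{m\Delta}\Big)\le n^{-4}.$$
So with probability at least $1-n^{-2}$, every cluster holds a nonnegative integer vector whose coordinates sum to its size. It hands out these actions in order of label, and the total is $k$. The overall success probability is at least $1-1/n-1/n^2\ge2/3$. ∎

### B.5 Theorem 4

*Proof.* Let an integer-valued ID rule $g$ of radius $R$ have constant total $k$. Let $\mathcal A$ be the family of nonempty sets of diameter at most $2R$. By assumption, $\Gamma$ acts freely on $\mathcal A$. It acts on labellings by $(\gamma x)_{\gamma v}=x_v$.

For $s=n,n-1,\dots,1$, we construct a set $\Pi_s$ of at least $sn+1$ labels, and integer-valued functions $h_A$ for $A\in\mathcal A$ with $|A|\le s$. Each $h_A$ depends only on the labels in $A$, and
$$\sum_Ah_A(x)=k,\qquad h_{\gamma A}(\gamma x)=h_A(x) \tag{4}$$
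for all injective $x:V\to\Pi_s$ and all $\gamma\in\Gamma$. For $s=n$, take $\Pi_n=[n^3]$ and $h_A=\sum_{v:B_R(v)=A}g_v$.

Suppose (4) holds for some $s\ge2$. Reserve a different label $z_u\in\Pi_s$ for each agent $u$, and let $\Pi_{s-1}$ consist of the remaining labels. Choose one set $A$ from each $\Gamma$-orbit of members of $\mathcal A$ of size $s$. Give the agents outside $A$ their reserved labels. For every injective $x_A:A\to\Pi_{s-1}$, equation (4) yields
$$h_A(x_A)=k-\sum_{A'\ne A}h_{A'}\big(x_{A'\cap A},\,z_{A'\setminus A}\big).$$
Each $A'\cap A$ is a proper subset of $A$, since $|A'|\le s$. After absorbing constants into a singleton, this writes $h_A$ as a sum of integer-valued functions of proper nonempty subsets of $A$.

Each set in the orbit equals $\gamma A$ for exactly one $\gamma$. Transport the expression to that set by $\gamma$. Substitute all these expressions into (4), and collect the terms belonging to each subset. The transported terms are permuted by $\Gamma$, so (4) now holds for $s-1$.

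At $s=1$ we have $\sum_vh_{\{v\}}(x_v)=k$, with at least $n+1$ labels available. Any two labels for $v$ extend to injective labellings that agree elsewhere, so each $h_{\{v\}}$ is an integer constant. These constants agree along $\Gamma$-orbits, and every orbit has $|\Gamma|$ agents. Hence $|\Gamma|$ divides $k$. ∎

### B.6 Theorem 5

*Proof of (a) and (b).* Apply Lemma 2 with $W=V$. Put $R=10R_0$, $b=b_R$, $t=t_R$ and $\lambda=c_0\chi/P^2$. We prove that $P^2=O(\chi b/t)$. The two decompositions in Appendix A.2 then give (a) and (b). The claim is immediate if $t\le2\lambda b$, so assume $2\lambda b<t\le n$.

For an ID assignment $x$, let $\zeta(x)$ be the vector from Lemma 2, and let $k(x)=S(\zeta(x))$. By (2),
$$S(\eta)=k(x)+\sum_UX_U. \tag{5}$$

We first show that $k(x)$ does not depend on $x$. Let $x$ and $x'$ differ only at $v$. Blocks, colours and values of $\zeta$ agree for agents outside $B_{R_0}(v)$. So the blocks avoiding $B_{2R_0}(v)$ are the same for $x$ and $x'$, and they contribute the same functions of $\eta$ to (5).

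For either assignment, the other blocks lie in $B_{3R_0}(v)$. By Lemma 2, the probability that any of them has $X_U\ne0$ is at most $\sum_{U\subseteq B_{4R_0}(v)}I(U)$. A maximal set of agents pairwise more than $R$ apart has at least $n/b$ members. Carry $v$ to each member by an automorphism. The resulting copies of the blocks of any one colour in $B_{4R_0}(v)$ are pairwise more than $4L$ apart. Lemma 1 therefore gives
$$\sum_{U\subseteq B_{4R_0}(v)}I(U)\le\lambda b/n<1/2 .$$
For some $\eta$, all these terms vanish for both $x$ and $x'$, and (5) gives $k(x)=k(x')$.

Single changes connect all ID assignments, so $k(x)$ is a constant $k'$. It is the total of the ID rule $f_v(\zeta(x))$, which has radius at most $R$. Hence $k'\in q_R\mathbb Z$ and $|k-k'|\ge t$.

Now fix $x$. We have $|X_U|\le b$, and $\sum_U\Pr(X_U\ne0)\le\lambda$ by (1) and Lemma 2. Thus $|\mathbb ES-k'|\le\lambda b<t/2$.

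The variables $X_U$ and $X_{U'}$ are independent unless $d(U,U')\le4L$. For a fixed $U$, the sets $B_L(U')$ of these nearby blocks lie in one ball of radius $R$, and they are disjoint within each colour. So their values $|X_{U'}|$ sum to at most $\chi b$. Summing covariances gives $\operatorname{Var}S\le2\lambda\chi b^2$. By Chebyshev's inequality,
$$P^2\le P\le8\lambda\chi b^2/t^2\le4\chi b/t .\qquad∎$$

*Proof of (c).* Orient the cycle, and put $t=\min(k,n-k)$ and $\delta=L/(nP^2)$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim holds. Lemma 1, applied to rotated copies, shows that every arc of at most $40L$ agents has influence $O(\delta)$.

Run the same rule on a cycle of length $j$, where $20L\le j\le80L$. This cycle splits into two nearly equal arcs, each with the same influence as on the long cycle. Resampling them in turn shows that two independent totals agree with probability $1-O(\delta)$. So the total equals some integer $k_j$ with probability $1-O(\delta)$.

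View noise vectors as cyclic words. If several words start with the same $2L$ entries, then the total of their concatenation is the sum of their totals, because the same windows of length $2L+1$ occur.

Let $20L\le i,j\le40L$. In a random word of length $i+j$, overwrite positions $i+1,\dots,i+2L$ by a copy of positions $1,\dots,2L$. The two arcs are more than $2L$ apart, so the change in the total has the same law as under resampling. The result is a concatenation of two words with a common prefix, each of which has the noise distribution. A union bound gives
$$k_{i+j}=k_i+k_j .$$
Comparing $(i+1,j)$ with $(i,j+1)$ shows that $k_j$ has a constant integer increment $\sigma$ on $[20L,40L]$. Since $k_{40L}=2k_{20L}$, we have $k_j=\sigma j$ on this range. Also $\sigma\in\{0,1\}$, because $0\le k_j\le j$.

Cut the long cycle into arcs with lengths $j_i\in[20L,40L]$. Overwrite the first $2L$ entries of each by one common word $w$. This gives
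$$S=\sigma n+\sum_iX_i,$$
where $X_i$ is the decrease caused by the $i$-th overwrite, plus the total of the modified $i$-th arc as a cyclic word, minus $\sigma j_i$.

For independent random $w$, each $X_i$ is nonzero with probability $O(\delta)$. Fix a $w$ for which $\sum_i\Pr(X_i\ne0)=O(\delta n/L)=O(P^{-2})$. We have $|X_i|=O(L)$, and terms from non-adjacent arcs are independent. Therefore
$$|\mathbb ES-\sigma n|=O(L/P^2),\qquad\operatorname{Var}S=O(L^2/P^2).$$
Since $|k-\sigma n|\ge t$, either $t=O(L/P^2)$, or Chebyshev's inequality gives $P=O(L^2/(P^2t^2))=O(L/t)$. In both cases $P^2=O(L/t)$. ∎
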